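# Bounds on Covariance and Gaussian Marginals for Multivariate Unimodal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study densities $p$ on $\mathbb R^n$ that are unimodal, in the sense that their superlevel sets are convex. If the information content $-\log p(X)$ concentrates in a window of width $o(n/\log\log n)$, then in suitable affine coordinates most one-dimensional marginals are asymptotically Gaussian. This extends the central limit theorem for convex bodies, and the scale is optimal: some unimodal densities with a window of width $O(n/\log\log n)$ have no approximately Gaussian marginal in any direction. For mixtures of uniform distributions on nested convex bodies with volume ratio at most $e^T$, we show that the largest relative entropy from the matching Gaussian has order $n+T+\min\{T,n\}\log n$. Finally, we bound the covariance determinant of every unimodal density in terms of its varentropy and its Rényi entropy of order $1/3$.

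## I. Introduction

A random vector $X\in\mathbb R^n$ with density $p$, covariance matrix $\Sigma$ and differential entropy $h(X)$ satisfies
$$
\frac{e^{2h(X)/n}}{2\pi e}\le(\det\Sigma)^{1/n},\tag{1}
$$
with equality for Gaussian vectors. We call $p$ *unimodal* if every set $\{p>t\}$ is convex. This paper asks when such a density resembles a Gaussian, in two senses: (1) can be reversed up to a constant, and typical marginals are nearly Gaussian. Our main result is that Gaussian marginals are guaranteed when the information content $\iota=-\log p(X)$ fluctuates by $o(n/\log\log n)$, and that this scale cannot be improved.

In dimension one, Chung, Sadler and Hero [1] reversed (1) for several unimodal classes. One of these consists of mixtures of concentric uniform distributions whose variances have bounded ratio. They proposed the multivariate case with dependent coordinates as an open direction.

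For log-concave densities both kinds of resemblance are understood. Bobkov and Madiman [2] showed that reversing (1) is equivalent to Bourgain's slicing problem. Klartag and Lehec [3] solved that problem, and the sharp constant appears in the preprint [4]. Klartag [5] proved that most marginals are nearly Gaussian, and the underlying thin-shell estimate is now known in optimal form [6], [7]. Extensions to heavy tails [2], [8], [9] assume that a negative power of $p$ is convex. We know of no earlier central limit theorem in which the only convexity hypothesis is on the level sets.

A unimodal density is a mixture of uniform distributions on a chain of nested convex bodies. Suppose that their volumes differ by at most a factor $e^T$. Probabilities can then be compared with those for the largest body at a cost of $e^T$. However, the norm of an isotropic log-concave vector can exceed twice its typical value with probability $e^{-C\sqrt n}$, so this comparison stops at $T\approx\sqrt n$. Moreover, the covariance determinant is not monotone under inclusion [10].

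We instead compare the bodies at all scales of the chain. This shows that the large changes of covariance are essentially confined to a subspace of dimension $O(T\log\log n)$. A construction from weighted cross-polytopes gives the matching examples.

Section II states the results. Section III proves the upper bounds for chains of bounded volume ratio and the central limit theorem. Section IV constructs the examples, Section V bounds the covariance of an arbitrary unimodal density, and Section VI concludes. The lemmas are proved in the appendices.

*Notation:* Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence on a parameter. We write $|K|$ for volume and $\preceq$ for the positive semidefinite order. *Isotropic* means centered with covariance $\mathrm{Id}$. We assume $n\ge3$ throughout.

## II. Statement of Main Results

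Up to null sets, the unimodal densities are exactly the mixtures
$$
p(x)=\int_0^1\frac{\mathbf 1_{K_u}(x)}{|K_u|}\,du,\qquad K_u\subset K_w\ \text{ for }0<u<w<1,\tag{2}
$$
where the $K_u$ are convex bodies (see Appendix D). Let $\mathcal U_n(T)$ be the class of distributions (2) with $|K_w|\le e^T|K_u|$ for all $u,w$. No symmetry is assumed.

### A. Gaussian Marginals of Unimodal Densities

**Theorem 1.**

*(a) If $X\in\mathcal U_n(T)$ and $Z=\Sigma^{-1/2}(X-\mathbb EX)$, then*
$$
\mathbb E\big||Z|^2-n\big|\le C\big(\sqrt{n(T+1)}+T\log\log n\big).\tag{3}
$$

*(b) Let $X_n\in\mathbb R^n$ have unimodal densities and information contents $\iota_n$. Suppose that there are numbers $a_n$ and $T_n$ with*
$$
\mathbb P(|\iota_n-a_n|>T_n)\to0,\qquad T_n=o(n/\log\log n).\tag{4}
$$
*Then there are invertible affine images $Z_n$ of $X_n$ such that $|Z_n|^2/n\to1$ in probability. Moreover, for $\theta$ uniform on the unit sphere, the Kolmogorov distance between the marginal of $Z_n$ in direction $\theta$ and $\mathcal N(0,1)$ tends to zero in probability.*

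**Theorem 2.** *For all sufficiently large $n$ there is a symmetric $X\in\mathcal U_n(Cn/\log\log n)$ such that, for every $\theta\ne0$, the law of $\langle X,\theta\rangle$ is at Kolmogorov distance at least $c$ from every Gaussian law.*

*Remark 1:* For $X\in\mathcal U_n(T)$, the variable $\iota$ lies in an interval of length $T+x$ with probability at least $1-e^{-x}$. Theorem 2 therefore shows that $o(\cdot)$ cannot be replaced by $O(\cdot)$ in (4), whatever coordinates are used.

*Remark 2:* The varentropy $V(X)=\operatorname{Var}(\iota)$ of a log-concave vector is at most $n$ [11]. Condition (4) holds whenever $V(X_n)=o(n^2/(\log\log n)^2)$, and it requires no moments of $X_n$.

### B. Bounds on Covariance in Terms of Entropy

The gap in (1) is measured by
$$
D(X)=\tfrac12\log\det(2\pi e\Sigma)-h(X).
$$
This is the relative entropy of $X$ from the Gaussian with the same mean and covariance.

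**Theorem 3.** *For every $T\ge0$,*
$$
c\big(n+T+\min\{T,n\}\log n\big)\le\sup_{X\in\mathcal U_n(T)}D(X)\le C\big(n+T+\min\{T,n\}\log n\big).
$$
*In particular, (1) can be reversed on $\mathcal U_n(T_n)$ with a constant independent of $n$ if and only if $T_n=O(n/\log n)$.*

*Remark 3:* For concentric intervals on the line, [1, Corollary 2] gives $D(X)\le T+C$. The term $\min\{T,n\}\log n$ is a high-dimensional effect.

The last result covers all unimodal densities. Write $h_\alpha(X)=(1-\alpha)^{-1}\log\int p^\alpha$ for the Rényi entropy.

**Theorem 4.** *Every unimodal $X\in\mathbb R^n$ with $h_{1/3}(X)<\infty$ has finite covariance, and*
$$
(\det\Sigma)^{1/n}\le C\min\Big\{n,\ 1+\frac{V(X)}n\Big\}\,e^{2h_{1/3}(X)/n}.\tag{5}
$$
*The bound is tight in two respects.*

*(a) The order $1/3$ cannot be increased, even if $C$ may depend on $n$.*

*(b) For $0<\eta<1$, $n\ge n_0(\eta)$ and $1\le v\le n$, some unimodal $X$ satisfies $V(X)\le vn$ and $(\det\Sigma)^{1/n}\ge c_\eta\,v\,n^{-\eta}e^{2h_{1/3}(X)/n}$.*

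*Remark 4:* Log-concave vectors satisfy $h_{1/3}\le h+Cn$, so (5) contains the slicing theorem. Our proofs use the log-concave results listed below and do not reprove them.

## III. Upper Bounds for Mixtures with Bounded Volume Ratio

### A. Second Moments Along a Chain

Log-concavity is preserved by marginals and convolutions. We also use the following results.

- **Slicing** [3]. A log-concave density $g$ on $\mathbb R^k$ satisfies
$$
c^k\le\|g\|_\infty\sqrt{\det\operatorname{Cov}(g)}\le C^k.\tag{6}
$$
- **Radius and tails.** A convex body in $\mathbb R^n$ with isotropic uniform distribution lies in the ball of radius $\sqrt{n(n+2)}$ [12]. An isotropic log-concave $Y\in\mathbb R^n$ satisfies $\mathbb P(|Y|>Cs)\le e^{-s}$ for $s\ge\sqrt n$ [13].
- **Stein kernels** [7, Theorem 1.5 and Sections 3–4], based on the construction in [14]. Every isotropic log-concave law on $\mathbb R^k$ is a weak limit of compactly supported ones, each having a matrix field $\tau\succeq0$ such that, for all smooth $\psi$,
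$$
\mathbb E\tau=\mathrm{Id},\qquad\mathbb E\|\tau\|_{HS}^2\le2k,\qquad\mathbb E\langle Y,\nabla\psi(Y)\rangle=\mathbb E\operatorname{tr}\big(\tau(Y)\nabla^2\psi(Y)\big).\tag{7}
$$

If $g$ is an integrable log-concave function on $\mathbb R^k$, integrating $\sqrt{g(x)g(x_0)}\le g(\frac{x+x_0}2)$ in $x$ gives
$$
\|g\|_\infty^{1/2}\int\sqrt g\le2^k\int g.\tag{8}
$$

For $B\succ0$ and $P\succeq0$, put $\Lambda_B(P)=\log\det(\mathrm{Id}+B^{-1}P)$. This is at most $\operatorname{tr}(B^{-1}P)$ and decreases in $B$. Since $\Lambda_B(P+P')=\Lambda_B(P)+\Lambda_{B+P}(P')$, it is subadditive in $P$.

Let $M_K=|K|^{-1}\int_Kxx^{\mathsf T}dx$, and write $M(u)=M_{K_u}$.

**Lemma 1.** *There is an absolute integer $\lambda\ge2$ with the following property. Let $K\subset K'$ be convex bodies in $\mathbb R^n$, and let $\delta=\log(|K'|/|K|)$.*

*(a) $\operatorname{tr}(M_{K'}^{-1}M_K)\le\min\{(n+1)^2,\ C(n+\delta^2)\}$.*

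*(b) Let $(A,B)$ be $(M_K,M_{K'})$ or $(M_{K'},M_K)$. Then $B^{-1}A$ has at most $\delta$ eigenvalues above $\lambda$. Moreover, $P=B^{1/2}(B^{-1/2}AB^{-1/2}-\lambda\,\mathrm{Id})_+B^{1/2}$ satisfies $A\preceq\lambda B+P$ and $\Lambda_B(P)\le C\delta$.*

*Proof:* Appendix A.

The next lemma follows the idea of Eldan and Klartag [15] of comparing covariances by optimal transport. Related lower-deviation bounds are in [16].

**Lemma 2.** *Let $f\le e^\delta g$ be compactly supported densities on $\mathbb R^k$, with $g$ log-concave. Let $Y$ have one of these densities and $Y'$ the other. If $Y$ is isotropic and log-concave, then some coupling satisfies*
$$
\mathbb E\langle Y,Y'\rangle\ge k-\sqrt{8k\delta}.
$$

*Proof:* Appendix B.

For $X\in\mathcal U_n(T)$, let $K_1$ be the closure of $\bigcup_uK_u$. In the rest of this section we choose coordinates in which the uniform distribution on $K_1$ is isotropic. The following lemma is the main step.

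**Lemma 3.** *For $X\in\mathcal U_n(T)$ there is a measurable family $S(u)\succeq0$ with $M(u)\preceq\lambda\,\mathrm{Id}+S(u)$ whose average $\bar S=\int_0^1S(u)\,du$ satisfies:*

*(a) $\log\det(\mathrm{Id}+\bar S)\le CT\log n$;*

*(b) $\bar S\preceq S'+S''$, where $S',S''\succeq0$ and $\operatorname{rank}S'+\operatorname{tr}S''\le CT\log\log n$.*

*Proof:* Appendix C.

The last lemma relates the volumes in (2) to the information content.

**Lemma 4.** *Every unimodal density has a representation (2) with the following property. Let $H=\log|K_U|$ with $U$ uniform on $(0,1)$, and let $E$ be a standard exponential variable independent of $\iota$. For all real $a$ and all $x>0$,*
$$
\mathbb P(|H-a|>2x)\le\mathbb P(|\iota+E-a|>x)+2xe^{-x}.\tag{9}
$$
*In particular, $\operatorname{Var}H\le4V(X)+36$.*

*Proof:* Appendix D.

### B. Proof of Theorem 1

(a) Put $\omega=\sqrt{n(T+1)}+T\log\log n$. The left side of (3) is at most $2n$, so we may assume $\omega\le cn$. Let $\Pi$ be the orthogonal projection onto $\ker S'$. By Lemma 3(b), its rank $k$ is at least $n-C\omega$, and $\operatorname{tr}(\Pi\bar S\Pi)\le C\omega$.

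We first bound the trace of $\Gamma=\operatorname{Cov}(\Pi X)$. Fix $u$, and let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the covariance of $K_u$. Project the uniform distributions on $K_u$ and $K_1$ onto the first $j$ eigenvectors, and apply the affine map that makes the former isotropic. The latter then has coordinate variances $\sigma_1^{-2},\dots,\sigma_j^{-2}$. Lemma 2 and the Cauchy–Schwarz inequality give
$$
j-\sqrt{8jT}\le\sum_{i\le j}\sigma_i^{-1}\le j/\sigma_j.
$$
Hence $\sigma_j^2\le1+C\sqrt{T/j}$ for $j\ge32T$.

Let $r=\lceil32T\rceil+1$. The matrix $M(u)$ is a rank-one perturbation of the covariance. By interlacing, the $i$-th largest eigenvalue of $\Pi M(u)\Pi$ is at most $\sigma_{i-1}^2$ for $i>r$. By Lemma 3, the $r$ largest eigenvalues sum to at most $\lambda r+\operatorname{tr}(\Pi S(u)\Pi)$. Adding these bounds and integrating over $u$ gives
$$
\operatorname{tr}\Gamma\le n+C\omega.\tag{10}
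$$

Now let $\mathcal A=\{|Z|^2<n\}$ and $q=\mathbb P(\mathcal A)>0$. Let $Y$ be the projection of a uniform point of $K_1$, and let $Y'$ have the law of $\Pi X$ given $\mathcal A$. Lemma 2 applies with $\delta=T+\log(1/q)$. The map $\Gamma^{-1/2}\Pi\Sigma^{1/2}$ is a contraction, so $|\Gamma^{-1/2}\Pi(X-\mathbb EX)|\le|Z|$. Since $Y$ is isotropic,
$$
k-\sqrt{8k\delta}\le\mathbb E\big\langle\Gamma^{1/2}Y,\ \Gamma^{-1/2}(Y'-\Pi\mathbb EX)\big\rangle\le\tfrac12\operatorname{tr}\Gamma+\tfrac12\mathbb E\big[|Z|^2\mid\mathcal A\big].
$$
Using (10) and $\mathbb E|Z|^2=n$, we obtain
$$
\mathbb E\big||Z|^2-n\big|=2q\big(n-\mathbb E[|Z|^2\mid\mathcal A]\big)\le Cq\big(\omega+\sqrt{n\log(1/q)}\big)\le C\omega.
$$

(b) Apply (9) with $a=a_n$ and $x=T_n+\sqrt n$. The values of $u$ with $\big|\log|K_u|-a_n\big|\le2x$ form an interval whose length tends to one. Restricting (2) to this interval gives $X_n'\in\mathcal U_n(4x)$, at total variation distance $o(1)$ from $X_n$.

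Apply to both vectors the affine map that makes $X_n'$ isotropic, and call the images $Z_n'$ and $Z_n$. By (a), $|Z_n'|^2/n\to1$ in probability. For isotropic vectors, this condition implies that the marginal in a uniform random direction converges in probability to $\mathcal N(0,1)$ [17], [18]. Both conclusions pass to $Z_n$ because the total variation distance tends to zero. ∎

### C. Proof of the Upper Bound in Theorem 3

By (6), $|K_1|\ge c^n$. Concavity of entropy then gives $h(X)\ge\int_0^1\log|K_u|\,du\ge-Cn-T$.

We have $\Sigma\preceq\int_0^1M(u)\,du$. The right side is at most $\lambda(\mathrm{Id}+\bar S)$ by Lemma 3, and at most $(n+1)^2\,\mathrm{Id}$ by Lemma 1(a). Hence $\log\det\Sigma\le Cn+C\min\{T,n\}\log n$, and the bound follows. ∎

## IV. Mixture Densities That Are Far from Gaussian

### A. A Chain with Moving Long Directions

We build a chain in which the coordinate directions become long, and then short again, one after another.

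Fix $\gamma\in(1/2,1)$ and integers $N\ge2$, $J\ge1$ and $m\ge NJ$. For $x\in\mathbb Z/N\mathbb Z$, let $|x|$ be the cyclic distance to $0$, and put
$$
\varphi(x)=\gamma\log\frac N{1+|x|}\ge0.
$$
Given thresholds $0=s_0<s_1<\dots<s_J=\gamma\log N$, write $\varphi=\sum_{j=1}^J\varphi_j$, where
$$
\varphi_j=\min\{\varphi,s_j\}-\min\{\varphi,s_{j-1}\}.
$$
Label $NJ$ of the coordinates of $\mathbb R^m$ by pairs $(i,j)$ with $i\in\mathbb Z/N\mathbb Z$ and $1\le j\le J$. At time $t\in\{1,\dots,N\}$, give them the widths $v_{ij}(t)=e^{\varphi_j(t-i)}$. Every other coordinate $k$ has width $v_k(t)=1$.

**Lemma 5.** *There is $\kappa\ge1$, depending only on $\gamma$, with the following property. For all choices above, there are convex bodies*
$$
Q_1\subset\dots\subset Q_N\subset Q_*=\{x\in\mathbb R^m:\|x\|_1\le me^{2\kappa N/m}\},
$$
*invariant under sign changes of the coordinates, such that*
$$
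e^N|Q_N|\le|Q_*|\le e^{2\kappa N}|Q_1|.
$$
*Coordinate $k$ of a uniform point of $Q_t$ has variance at least $v_k(t)^2/12$.*

*Proof:* Appendix E.

All these bodies have diagonal covariance. The coordinate variances of $Q_*$ lie between $1/3$ and $2e^{4\kappa}$, and $|Q_*|\le C_\gamma^m$.

The volume ratio does not depend on $J$. Thus $NJ$ directions can be stretched at a cost of $O(N)$ in log-volume.

### B. Proof of Theorem 2

Take
$$
\gamma=\tfrac34,\qquad J=\big\lfloor\tfrac15\log\log n\big\rfloor,\qquad N=\lceil2n/J\rceil,\qquad m=NJ.
$$
Let $s_j=\gamma\log b_j$ for $1\le j\le J$, where $b_j=N^{8^{j-J}}$. Then $T:=2\kappa N\le Cn/\log\log n$. Since $8^J\le\sqrt{\log n}$, we have $\beta:=b_1^{5/16}/2\to\infty$.

Put $w_j=\lfloor N/b_j\rfloor$ and $W_j=\{0,\dots,w_j-1\}$. On $W_j$ we have $\varphi\ge s_j$. Also $s_j-s_{j-1}\ge7s_j/8$. Therefore
$$
v_{ij}(t)^2\ge b_j^{21/16}\ge\beta N/w_j\qquad\text{whenever }t-i\in W_j.\tag{11}
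$$

*Step 1: a subspace in which every direction is often long.* Since $n\le m/2$, Kashin's theorem [19] gives an $n$-dimensional subspace $F\subset\mathbb R^m$ on which $\|\theta\|_1\ge c\sqrt m\,|\theta|$. By Cauchy–Schwarz, there is then an absolute $c_0\in(0,1)$ such that every unit $\theta\in F$ has at least $c_0m$ coordinates with $\theta_{ij}^2\ge c_0/m$. Fix $\theta$, call these coordinates good, and set
$$
\rho(t)=\frac1J\sum_{j=1}^J\frac{\#\{i:\ t-i\in W_j,\ (i,j)\text{ good}\}}{w_j}\in[0,1].
$$
The average of $\rho(t)$ over $t$ is the proportion of good coordinates. Hence $\rho(t)\ge c_0/2$ for at least $c_0N/2$ values of $t$.

For $t\in\{1,\dots,N,*\}$, let $Y_t$ be the projection onto $F$ of a uniform point of $Q_t$. For $t\le N$, Lemma 5 and (11) give $\operatorname{Var}\langle Y_t,\theta\rangle\ge c_0\beta\rho(t)/12$. By (6) in dimension one,
$$
\mathbb P\big(|\langle Y_t,\theta\rangle|\le\beta^{1/4}\big)\le C\beta^{-1/4}\quad\text{for at least }c_0N/2\text{ values of }t.\tag{12}
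$$
On the other hand, $\operatorname{Var}\langle Y_*,\theta\rangle\le C$.

*Step 2: returning to nested bodies.* The $Y_t$ are not uniform on convex bodies, so their mixture need not be unimodal. Let $g_t(x)$ be the $(m-n)$-dimensional volume of $Q_t\cap(x+F^\perp)$. These functions on $F$ are even, log-concave and increasing in $t$, and $Y_t$ has density $g_t/|Q_t|$. By Ball's theorem [20], the sets
$$
L_t=\Big\{x\in F:\ n\int_0^\infty r^{n-1}g_t(rx)\,dr\ge g_*(0)\Big\}
$$
are symmetric convex bodies. They are nested.

Polar coordinates give $|L_t|=|Q_t|/g_*(0)$. They also show that $Y_t$ has the same angular distribution as a uniform point of $L_t$. Thus $X_t=U^{1/n}Y_t/\|Y_t\|_{L_t}$ is uniform on $L_t$, where $U$ is independent and uniform on $(0,1)$.

Since $g_t\le g_*(0)$, we have $\mathbb P(\|Y_t\|_{L_t}\le\frac12)\le2^{-n}$. Since $g_t$ decreases along rays, $g_t(y)\ge e^{-3n}g_*(0)$ implies $\|y\|_{L_t}\le e^3$. By (8),
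$$
\mathbb P\big(g_t(Y_t)<e^{-3n}g_*(0)\big)\le\frac{e^{-3n/2}\sqrt{g_*(0)}\int\sqrt{g_*}}{|Q_t|}\le(2e^{-3/2})^ne^T\to0.
$$
So with probability $1-o(1)$, uniformly in $t$, the vector $X_t$ equals $Y_t$ times a scalar in $[e^{-4},2]$.

*Step 3: the mixture.* Give weight $1/2$ to $X_*$ and weight $1/(2N)$ to each other $X_t$. The resulting $X$ is symmetric and belongs to $\mathcal U_n(T)$. By (12) and Step 2, uniformly over unit $\theta\in F$,
$$
\mathbb P\big(|\langle X,\theta\rangle|\le\beta^{1/8}\big)\ge\tfrac12-o(1),\qquad
\mathbb P\big(|\langle X,\theta\rangle|>e^{-4}\beta^{1/4}\big)\ge\tfrac{c_0}4-o(1).
$$
A Gaussian law that gives mass at least $1/4$ to $[-\beta^{1/8},\beta^{1/8}]$ has mean and standard deviation $O(\beta^{1/8})$. It therefore gives mass $o(1)$ to the second event. For large $n$, no Gaussian law is within Kolmogorov distance $c_0/20$ of $\langle X,\theta\rangle$. ∎

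### C. Tightness in Theorems 3 and 4

Use Lemma 5 with $m=n$ and $J=1$. Give weight $\epsilon/N$ to each $Q_t$ and weight $1-\epsilon\ge1/2$ to $Q_*$. The covariance of the mixture is diagonal, with all diagonal entries at least $1/12$. Moreover,
$$
\Sigma_{kk}\ge\frac{\epsilon N^{2\gamma-1}}{12}\ \text{ for $N$ coordinates},\qquad h\le h_{1/3}\le\log|Q_*|\le C_\gamma n.\tag{13}
$$

*Lower bound in Theorem 3.* Let $D^*$ denote the supremum. We use three examples.

- A cube gives $D^*\ge cn$.
- The equal mixture of concentric cubes of volumes $1$ and $e^T$ has $\Sigma\succeq e^{2T/n}\mathrm{Id}/24$ and $h\le T/2+\log2$. Hence $D^*\ge T/2-Cn$.
- Take $\gamma=3/4$, $\epsilon=1/2$ and $N=\lfloor\min\{T,n\}/(2\kappa)\rfloor$. If $N\ge\sqrt n$, then (13) gives $D^*\ge\frac18N\log n-Cn$. If $N<\sqrt n$, this inequality is trivial.

A weighted average of the three inequalities, with most of the weight on the first, proves the lower bound. ∎

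*Theorem 4(a).* Since $h_\alpha$ decreases in $\alpha$, it suffices to consider $1/3<\alpha<1$. Choose $b$ with $(1-\alpha)/\alpha<b<2$. Mix the unit cube with a concentric box of sides $R,1,\dots,1$, giving the box weight $R^{-b}$. As $R\to\infty$, we have $\det\Sigma\to\infty$ and $V(X)\to0$, while $\int p^\alpha\le1+R^{1-\alpha-b\alpha}$ stays bounded. ∎

*Theorem 4(b).* Take $N=n$, $\gamma=1-\eta/2$ and $\epsilon=v/(18\kappa^2n)$. The information content ranges over an interval of length at most $3\kappa n$. It is constant outside $Q_n$, and $\mathbb P(X\in Q_n)\le\epsilon+e^{-n}$. Hence $V(X)\le9\kappa^2n^2(\epsilon+e^{-n})\le vn$ for large $n$. The bound on the determinant follows from (13). ∎

## V. Upper Bound on the Covariance of General Unimodal Densities

We prove (5). Take the representation in Lemma 4, and place the origin at the barycenter of $K_{1/2}$. The reverse Minkowski inequality in $L^{1/3}$ gives
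$$
\mathcal V:=\int_0^1|K_u|^2du\le\Big(\int p^{1/3}\Big)^3=e^{2h_{1/3}(X)}.\tag{14}
$$

We need one consequence of slicing. If $w\ge1/2$, then for finitely many $t_j\le w$ and $\alpha_j>0$,
$$
\det\Big(\sum_j\alpha_j^2M(t_j)\Big)\le\Big(C\sum_j\alpha_j\Big)^{2n}|K_w|^2.\tag{15}
$$
To see this, take $X_j$ uniform on $K_{t_j}$ and $U_j$ uniform on $(0,1)$, all independent. The vector $\sum_j\alpha_j(X_j+U_j\mathbb EX_j)$ is log-concave and lies in $2(\sum_j\alpha_j)K_w$. Its covariance is at least $\frac1{12}\sum_j\alpha_j^2M(t_j)$. Now apply (6).

Put
$$
v=\min\{n,1+V(X)/n\},\qquad j_0=\lceil\log_2(n/v)\rceil,\qquad j_1=\lceil2\log_2(n+1)\rceil.
$$
Let $u_j=1-2^{-j}$. For $j\ge1$, let $B_j=M(u_j)$ and $A_j=\int_{u_{j-1}}^{u_j}M(u)\,du$. We construct a matrix of determinant at most $C^n\mathcal V$ that controls $\bar M=\sum_jA_j$.

*Large bodies.* Let $c_j=2^{-(j-j_0)/2}$. For $u_{j_1}\le w<1$, define
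$$
G(w)=B_1+\sum_{j_0<j\le j_1}c_jB_j+\int_{u_{j_1}}^wM(u)\,du.
$$
By Lemma 1(a) and the choice of $j_1$, the integral is at most $M(w)$. Hence (15) gives, for almost every $w$,
$$
\frac{d}{dw}\det G(w)\le\det\big(G(w)+M(w)\big)\le\det\big(G(u_{j_1})+2M(w)\big)\le C^n|K_w|^2.
$$
It also gives $\det G(u_{j_1})\le C^n|K_{u_{j_1}}|^2\le C^n2^{j_1}\mathcal V$. Thus the increasing limit $G(1)$ is finite, and $\det G(1)\le C^n\mathcal V$.

*The remaining bodies.* If $v=n$, then $j_0=0$ and this step is empty. Otherwise, Lemma 4 gives
$$
W:=\int_0^1\log^2\frac{|K_u|}{|K_{1/2}|}\,du\le2\operatorname{Var}H\le Cnv,
$$
because a median is within one standard deviation of the mean. Put $d_j=\log(|K_{u_j}|/|K_{1/2}|)$. By monotonicity, $\sum_j2^{-j-1}d_j^2\le W$. Cauchy–Schwarz and Lemma 1(a) now give
$$
\sum_{j\le j_0}d_j\le C\sqrt{2^{j_0}W}\le Cn,\qquad\sum_{j\le j_0}\operatorname{tr}(B_j^{-1}A_j)\le C(n+W)\le Cnv.
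$$
By Lemma 1(b), $B_j\preceq\lambda B_1+P_j$ with $\Lambda_{B_1}(P_j)\le Cd_j$.

*Conclusion.* Let $G=G(1)+\sum_{j\le j_0}P_j$. Since $G(1)\succeq B_1$, subadditivity gives $\det G\le C^n\mathcal V$. We have $G\succeq B_j/\lambda$ for $j\le j_0$, and $G\succeq c_jB_j$ for $j_0<j\le j_1$. Also $G\succeq\sum_{j>j_1}A_j$. Therefore
$$
\operatorname{tr}(G^{-1}\bar M)\le Cnv+(n+1)^2\sum_{j>j_0}\frac{2^{-j}}{c_j}+n\le Cnv.
$$
The arithmetic–geometric mean inequality gives $\det\Sigma\le\det\bar M\le(Cv)^n\mathcal V$. With (14), this proves (5). ∎

## VI. Conclusion and Future Directions

For unimodal distributions, the two forms of resemblance to a Gaussian have different thresholds. Over mixtures on nested convex bodies with volume ratio at most $e^T$, entropy power determines $(\det\Sigma)^{1/n}$ up to a constant exactly when $T=O(n/\log n)$. Gaussian marginals persist for $T=o(n/\log\log n)$, and they can disappear in every direction when $T=Cn/\log\log n$.

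We have not identified the constants in these thresholds. There is also a gap of $n^{o(1)}$ between (5) and Theorem 4(b). Finally, the upper bounds use convexity of the level sets throughout, and they do not address weaker notions such as star unimodality.

## Appendix A: Proof of Lemma 1

(a) Let $b$ and $\sigma$ be the mean and standard deviation of $\langle\cdot,\theta\rangle$ on $K'$. By the radius bound, every $x\in K'$ satisfies
$$
|\langle x,\theta\rangle|\le|b|+\sqrt{n(n+2)}\,\sigma\le(n+1)\sqrt{b^2+\sigma^2}.
$$
Hence $|M_{K'}^{-1/2}x|\le n+1$ on $K'$, which gives the first bound.

If $Y$ is uniform on $K'$, then $M_{K'}^{-1/2}Y$ is a vector of norm at most one plus a linear contraction of an isotropic log-concave vector. For $s\ge\sqrt n$, its norm exceeds $1+Cs$ with probability at most $e^{-s}$. Given $Y\in K$, this probability is at most $e^{\delta-s}$. Integrating the tail gives the second bound.

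(b) Let $f\le e^\delta g$ be the marginals of the two uniform densities on a $k$-dimensional subspace. By (6) and (8), both $\|f\|_\infty^{-1}$ and $(\int\sqrt f)^2$ are within a factor $C^k$ of $\sqrt{\det\operatorname{Cov}f}$. The same holds for $g$. Since $\|f\|_\infty\le e^\delta\|g\|_\infty$ and $(\int\sqrt f)^2\le e^\delta(\int\sqrt g)^2$, each covariance determinant is at most $C^ke^{2\delta}$ times the other.

Choose linear coordinates with $B=\mathrm{Id}$. The covariance belonging to $B$ is then at most $\mathrm{Id}$. So the $k$ largest eigenvalues of the covariance belonging to $A$ have product at most $C^ke^{2\delta}$.

Next, $\|A\|_{op}\le Ce^{3\delta}$. This is clear if $A=M_K$. If $A=M_{K'}$, fix a unit direction. The variance $\sigma^2$ on $K'$ is at most $Ce^{2\delta}$. The two means differ by at most $e^{\delta/2}\sigma$, and the mean on $K$ has absolute value at most one. This gives the claim.

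By rank-one interlacing, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $A$ satisfy $\mu_1\cdots\mu_k\le C_1^ke^{5\delta}$ for all $k$, with an absolute $C_1\ge1$. Choose an integer $\lambda\ge e^5C_1$. If exactly $k$ eigenvalues exceed $\lambda$, then $k\le\delta$ and their product is at most $\lambda^\delta$. Thus $\Lambda_B(P)\le\delta\log\lambda$. ∎

## Appendix B: Proof of Lemma 2

We first show that every convex Lipschitz $\psi$ satisfies
$$
\mathbb E\langle Y,\nabla\psi(Y)\rangle\ge k-\Big(2k\,\mathbb E\big\|(\mathrm{Id}-\nabla^2\psi(Y))_+\big\|_{HS}^2\Big)^{1/2},\tag{16}
$$
where $\nabla^2\psi$ is the Hessian defined almost everywhere.

Suppose that $\psi$ is smooth and (7) holds. Then (16) follows from $\tau\succeq0$, the inequality $\nabla^2\psi\succeq\mathrm{Id}-(\mathrm{Id}-\nabla^2\psi)_+$, and Cauchy–Schwarz. The inequality passes to weak limits of isotropic laws, since the integrands are continuous and have at most linear growth. For general $\psi$, mollify. The gradients and Hessians converge almost everywhere, and dominated convergence applies.

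Let $p_0,p_1$ be the densities of $Y,Y'$, and couple them by the Brenier map $Y'=\nabla\psi(Y)$. The convex function $\psi$ can be taken Lipschitz because $Y'$ is bounded. By McCann's change of variables theorem [21], we have $p_0=p_1(\nabla\psi)\det\nabla^2\psi$ almost surely, and
$$
\int g\Big(\frac{y+\nabla\psi(y)}2\Big)\det\frac{\mathrm{Id}+\nabla^2\psi(y)}2\,dy\le1.
$$
For either assignment of the densities, log-concavity gives
$$
g\Big(\frac{y+\nabla\psi(y)}2\Big)\ge e^{-\delta/2}\sqrt{p_0(y)\,p_1(\nabla\psi(y))}.
$$
Let $t_i$ be the eigenvalues of $\nabla^2\psi(Y)$. Combining these facts with Jensen's inequality yields
$$
\mathbb E\sum_i\log\frac{1+t_i}{2\sqrt{t_i}}\le\frac\delta2.
$$
For $t>0$,
$$
\log\frac{1+t}{2\sqrt t}=-\frac12\log\Big(1-\Big(\frac{1-t}{1+t}\Big)^2\Big)\ge\frac{(1-t)_+^2}8.
$$
So the expectation on the right of (16) is at most $4\delta$. ∎

## Appendix C: Proof of Lemma 3

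*A truncation inequality.* Suppose that $0\preceq A\preceq\alpha B+S$, with $\alpha>0$, $B\succ0$ and $S\succeq0$. Suppose also that $B^{-1}A$ has at most $r$ eigenvalues above $\lambda$. We claim that there is $R\succeq0$, depending measurably on the data, with
$$
A\preceq\lambda B+R+2S,\qquad\operatorname{tr}(B^{-1}R)\le2\alpha r.\tag{17}
$$
Take $B=\mathrm{Id}$, and let $A'$ be the spectral part of $A$ with eigenvalues above $\lambda$. Then $A\preceq\lambda\,\mathrm{Id}+A'$. Put $F_1=\alpha(\alpha\,\mathrm{Id}+S)^{-1}$ and $F_2=\mathrm{Id}-F_1$. We have
$$
A'\preceq2F_1A'F_1+2F_2A'F_2.
$$
Since $A'\preceq\alpha\,\mathrm{Id}+S$, we get $F_2A'F_2\preceq S$ and $F_1A'F_1\preceq\alpha\,\mathrm{Id}$. The matrix $R=2F_1A'F_1$ has rank at most $r$, which proves (17).

*Construction.* Let $\ell_*=\lceil4\log_2(n+1)\rceil$. For $0\le\ell\le\ell_*$, divide $(0,1]$ into $(4\lambda)^\ell$ equal intervals, called the intervals of level $\ell$. For $I=(a,b]$, put
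$$
B_I=M(b),\qquad\delta_I=\sup_{u\in I}\log\frac{|K_b|}{|K_u|}.
$$
At each level, $\sum_I\delta_I\le T$. For each of the $4\lambda$ children $I'$ of $I$, Lemma 1(b) gives
$$
B_{I'}\preceq\lambda B_I+P_{I'},\qquad\Lambda_{B_I}(P_{I'})\le C\delta_I.\tag{18}
$$

By downward induction we construct $S_\ell(u)\succeq0$ such that $M(u)\preceq\lambda B_I+S_\ell(u)$, where $I$ is the level-$\ell$ interval containing $u$.

At level $\ell_*$, take the matrix $P$ of Lemma 1(b). It vanishes if $\delta_I<1$. Hence Lemma 1(a) gives $\operatorname{tr}(B_I^{-1}S_{\ell_*}(u))\le(n+1)^2\delta_I$.

Now let $I$ have level $\ell<\ell_*$, and let $u$ lie in its child $I'$. By induction and (18),
$$
M(u)\preceq\lambda^2B_I+\lambda P_{I'}+S_{\ell+1}(u).
$$
At most $\delta_I$ eigenvalues of $B_I^{-1}M(u)$ exceed $\lambda$. By (17), we can take
$$
S_\ell(u)=R_\ell(u)+2\lambda P_{I'}+2S_{\ell+1}(u),\qquad\operatorname{tr}(B_I^{-1}R_\ell(u))\le2\lambda^2\delta_I.\tag{19}
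$$
Set $S=S_0$.

*Averaging.* For $I$ of level $\ell<\ell_*$, let $D_I$ be the average of $R_\ell$ over $I$ plus the sum of $P_{I'}$ over the children of $I$. At level $\ell_*$, let $D_I$ be the average of $(n+1)^{-2}S_{\ell_*}$ over $I$. In both cases $\Lambda_{B_I}(D_I)\le C\delta_I$. Put
$$
Y_\ell=\lambda^{-\ell}\sum_{I\text{ of level }\ell}D_I.
$$
Iterate (19) and integrate. A term of level $\ell$ receives the factor $2^\ell(4\lambda)^{-\ell}$. Since $2^{\ell_*/2}\ge(n+1)^2$, we obtain
$$
\bar S\preceq\sum_{\ell=0}^{\ell_*}2^{-\ell/2}Y_\ell.\tag{20}
$$

Let $G_\ell=\mathrm{Id}+Y_0+\dots+Y_{\ell-1}$. Since $M(1)=\mathrm{Id}$, induction with (18) shows that $G_\ell\succeq\lambda^{-\ell}B_I$ for every $I$ of level $\ell$. Hence
$$
\log\frac{\det G_{\ell+1}}{\det G_\ell}=\Lambda_{G_\ell}(Y_\ell)\le\sum_I\Lambda_{B_I}(D_I)\le CT.\tag{21}
$$
Inequalities (20) and (21) prove (a).

For (b), group together the levels with $2^j\le\ell+1<2^{j+1}$. Let $\tilde Y_j$ be the sum of $Y_\ell$ over this group, and put $\epsilon_j=2^{-(2^j-1)/2}$. Then $\bar S\preceq\sum_j\epsilon_j\tilde Y_j$, and (21) gives $\log\det(\mathrm{Id}+\tilde Y_j)\le C2^jT$. By concavity of the logarithm, the eigenvalues $y$ of $\tilde Y_j$ satisfy
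$$
\sum_y\min\{\epsilon_jy,1\}\le\frac{\log\det(\mathrm{Id}+\tilde Y_j)}{\log(1+1/\epsilon_j)}\le CT.
$$
Put the spectral part of $\epsilon_j\tilde Y_j$ above $1$ into $S'$, and the rest into $S''$. Each group adds at most $CT$ to $\operatorname{rank}S'+\operatorname{tr}S''$. There are at most $C\log\log n$ groups. ∎

## Appendix D: Proof of Lemma 4

A mixture (2) is unimodal because its superlevel sets are unions of nested convex sets.

Conversely, let $p$ be unimodal, and let $(X,\zeta)$ be uniform on the region under its graph. Then $\zeta$ has density $\nu(t)=|\{p>t\}|$. Given $\zeta$, the vector $X$ is uniform on $\{p>\zeta\}$. This convex set has finite positive volume, so it is bounded. Write $\zeta=t(U)$ with $t$ nonincreasing, and let $K_u$ be the closure of $\{p>t(u)\}$. This gives (2).

The variable $\xi=-\log\zeta$ has the law of $\iota+E$. Since $t\nu(t)\le1$, we have $H=\log\nu(\zeta)\le\xi$. Furthermore,
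$$
\mathbb P(H<\xi-x,\ |\xi-a|\le x)\le\int_{|\log t+a|\le x}\frac{e^{-x}}t\,dt=2xe^{-x}.
$$
This proves (9). If $V(X)<\infty$, take $a=h(X)+1$ and integrate (9) against $8x\,dx$. The result is $\mathbb E(H-a)^2\le4(V(X)+1)+32$. ∎

## Appendix E: Proof of Lemma 5

*Ratios of widths.* Fix $1\le t<t+d\le N$, and put $\rho_k=v_k(t)/v_k(t+d)$. We claim that
$$
\sum_k(\rho_k-1)\le C_\gamma d,\qquad\sum_k(\rho_k-1)^2\le C_\gamma d^{2\gamma},\qquad\sum_k(v_k(t)-1)\le C_\gamma N.\tag{22}
$$
By cyclic invariance, $A=\sum_k\log v_k(t)$ does not depend on $t$. So the first sum equals $\sum_k(\rho_k-1-\log\rho_k)$.

Let $\Delta_x=|\varphi(x)-\varphi(x+d)|$, which equals $\sum_j|\varphi_j(x)-\varphi_j(x+d)|$. The functions $e^y-1-y$ and $(e^y-1)^2$ do not decrease when $y$ is replaced by $|y|$, and they are superadditive on $[0,\infty)$. The first two sums are therefore at most
$$
\sum_x(e^{\Delta_x}-1-\Delta_x)\qquad\text{and}\qquad\sum_x(e^{\Delta_x}-1)^2.
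$$

Put $r=1+\min\{|x|,|x+d|\}$. Each value of $r$ occurs at most four times, and $e^{\Delta_x}\le(1+d/r)^\gamma$. For $r\le d$, the two summands are at most $(2d/r)^\gamma$ and $(2d/r)^{2\gamma}$. For $r>d$, both are at most $C(d/r)^2$. Summing over $r$ and using $1/2<\gamma<1$ gives the first two bounds. By superadditivity of $e^y-1$, the third sum is at most $\sum_xe^{\varphi(x)}\le C_\gamma N$. In particular, $0\le A\le C_\gamma N$.

*The bodies.* Define
$$
O_t=\Big\{x:\sum_k\frac{|x_k|}{v_k(t)}\le me^{\kappa t/m}\Big\},\qquad Q_t=Q_*\cap\bigcap_{t'=t}^NO_{t'}.
$$
The $Q_t$ are nested, convex and invariant under sign changes. We show that $|Q_t|\ge|O_t|/2$ when $\kappa$ is large.

A uniform point of $O_t$ satisfies $|x_k|=me^{\kappa t/m}v_k(t)E_k/\mathcal E$. Here $E_0,\dots,E_m$ are independent standard exponential variables, and $\mathcal E$ is their sum. Since $\mathbb E(1/\mathcal E)=1/m$, we have $\mathcal E\ge m/4$ with probability at least $3/4$. On this event, the point lies in $Q_t$ provided that
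$$
\sum_kE_k(v_k(t)-1)\le\frac{\kappa N}4,\qquad\sum_kE_k(\rho_k-1)\le\frac{\kappa d}4\quad(1\le d\le N-t).
$$

By (22) and Markov's inequality, the first condition fails with probability at most $C_\gamma/\kappa$. For the others, put $q=2/(1-\gamma)$. The Marcinkiewicz–Zygmund inequality and (22) give
$$
\Big\|\sum_k(E_k-1)(\rho_k-1)\Big\|_{L^q}\le C_\gamma d^\gamma.
$$
For large $\kappa$, the condition indexed by $d$ thus fails with probability at most $(C_\gamma/\kappa)^qd^{-2}$. Choose $\kappa=\kappa(\gamma)$ so that all these failure probabilities sum to at most $1/4$. Then $|Q_t|\ge|O_t|/2$.

We have $|O_t|=e^{A+\kappa t-2\kappa N}|Q_*|$. Both volume inequalities follow, after increasing $\kappa$ if necessary.

Finally, the marginal density of $x_k$ on $O_t$ is at most $1/(2v_k(t))$. On $Q_t$ it is therefore at most $1/v_k(t)$. A density on the line with this bound has variance at least $v_k(t)^2/12$. ∎
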